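# A short proof of the optimal Hellinger rates under Besov and tail dominance conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sart (2024) determined the minimax Hellinger rate for a density on $\mathbb R$ whose square root has Besov smoothness $\alpha>(1/p-1/2)_+$ and whose tails obey a dominance condition of order $\theta\in[0,p/2]\cap[0,1)$. We give a short, self-contained proof. The upper bound comes from an elementary oracle inequality, applied to the wavelets that meet the occupied cells of a single partition. The argument covers all $p$ at once, removes a remainder $(\log n)/n$, and allows the weak Besov class at $p=2$. It also gives short proofs of Sart's asymptotic rates for unimodal densities when, in addition, $\alpha>1$. As in the original, the lower bounds require large radii and a large sample.

**MSC2020 subject classifications:** 62G05, 62G07.
**Keywords and phrases:** Besov classes, Hellinger loss, minimax rates, missing mass, unimodality.

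**Contents:** 1 Introduction. 2 Rates under smoothness and tail assumptions. 3 Adding a shape constraint. 4 Proofs. References.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with unknown density $f$ on $\mathbb R$. The Hellinger loss and the minimax risk over a class $\mathscr F$ of densities are

$$h^2(f,g)=\frac12\int\big(\sqrt f-\sqrt g\big)^2,\qquad \mathcal R(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}\mathbb E\,h^2(f,\hat f).$$

When $f$ is supported in $[0,1]$ and $\sqrt f$ lies in a Besov ball with $\alpha>(1/p-1/2)_+$, the rate is $n^{-2\alpha/(2\alpha+1)}$, see [Bir06]. On the whole line the tails matter. Their effect on $\mathbb L^q$ losses is studied in [JLL04, RBRTM11, GL14, Sar23]. For the Hellinger loss, the rate under a tail dominance condition was found by Sart [Sar24, Theorems 2.2 and 2.3].

Our aim is a simpler proof of this result. The upper bound in [Sar24] rests on Birgé's model selection theorem for linear spaces and on four lemmas of [Sar23]. It uses a random set of indices at each resolution, a random maximal resolution controlled through sample spacings, and separate computations for $p<2$ and $p\ge2$. We know of no other proof. The minimum-distance method of [CL26] applies to many univariate classes, but its bounds carry logarithmic factors.

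We proceed in two steps. First, we show directly that the wavelet coefficients of $\sqrt f$ satisfy a thresholding-type oracle inequality, with weights of our choice. Second, we cut the line into cells of one length and keep only the wavelets that meet a cell visited by a preliminary sample. By Bessel's inequality, the discarded coefficients, at all resolutions together, cost at most a constant times the mass of the empty cells. Those we keep behave as for a compactly supported density. Beyond elementary inequalities, we use only the standard properties of the wavelet basis listed in Section 2.1.

Several ingredients are borrowed. The rates, the use of a preliminary sample to locate the mass, and the plateau in the lower bound come from [Sar24]. Estimation by robust tests is due to Le Cam and Birgé [LC73, Bir06]. Our test compares two points of the arc joining two root densities, as in [Bir13], and our selection rule is in the spirit of [Bar11, BBS17]. The oracle inequality is modelled on [DJ94]. Thresholds that grow with the resolution appear in [DJ96], and the occupancy formulas are classical [GHP07]. Geometric partitions for monotone densities go back to [Bir87]. Our contribution is the combination of these tools and the short derivations it allows.

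Sections 2 and 3 contain the statements and Section 4 the proofs. The main upper bound is proved entirely in Sections 4.1 and 4.2.

Throughout, $n\ge2$, $s=\sqrt f$, and $\|\cdot\|$ is the $\mathbb L^2$ norm. The constants $c,c_1,C,\dots$, and those implied by $\lesssim$ and $\asymp$, depend only on $p,\alpha,\theta$ and the wavelet basis, unless stated otherwise. For a sequence $x$, we write

$$\|x\|_{p,\infty}=\sup_{t>0}\,t\,|\{k:|x_k|\ge t\}|^{1/p},\qquad \|x\|_{\infty,\infty}=\|x\|_\infty .$$

We use the convention $0^0=0$.

## 2. Rates under smoothness and tail assumptions

### 2.1. Wavelet basis

We use the same biorthogonal wavelets $\phi,\psi,\bar\phi,\bar\psi$ of [CDF92] as [Sar24]. They are bounded and supported in $[-A,A]$ for some integer $A$, and $\psi$ is orthogonal to the polynomials of degree less than $\tau\in\mathbb N^\star$. Put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and similarly for the other three functions. All four then vanish outside $I_{j,k}=2^{-j}[k-A,k+A]$. We set $\alpha_{j,k}(g)=\langle g,\phi_{j,k}\rangle$ and $\beta_{j,k}(g)=\langle g,\psi_{j,k}\rangle$.

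For $J\in\mathbb Z$, the *basis started at level $J$* is the family $(e_\lambda)$ made of the $\phi_{J,k}$ and of the $\psi_{j,k}$ with $j\ge J$. We write $(\bar e_\lambda)$ for the dual family and $I_\lambda$ for the interval attached to $\lambda$. These families are biorthogonal Riesz bases: for all $g\in\mathbb L^2$,

$$g=\sum_\lambda\langle g,e_\lambda\rangle\bar e_\lambda,\qquad \kappa^{-1}\|g\|^2\le\sum_\lambda\langle g,e_\lambda\rangle^2\le\kappa\|g\|^2. \tag{2.1}$$

By dilation, $\kappa$ does not depend on $J$.

### 2.2. Besov classes

Let $\sigma=\alpha+1/2-1/p$ and $|g|_{\alpha,p}=\sup_{j\ge0}2^{j\sigma}\|\beta_{j,\cdot}(g)\|_p$. The weak Besov class, the strong Besov class and the Besov ball are

$$\begin{aligned}
\mathcal{WB}^\alpha_{p,\infty}(R)&=\{g\in\mathbb L^2:\ \|\beta_{j,\cdot}(g)\|_{p,\infty}\le R2^{-j\sigma}\text{ for all }j\ge0\},\\
\mathcal B^\alpha_{p,\infty}(R)&=\{g\in\mathbb L^2:\ |g|_{\alpha,p}\le R\},\\
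\mathfrak B^\alpha_{p,\infty}(R)&=\{g\in\mathbb L^2:\ \|\alpha_{0,\cdot}(g)\|_p+|g|_{\alpha,p}\le R\}.
\end{aligned}$$

Each contains the next. The further integrability imposed in [Sar24] is not needed for our upper bounds. It holds in our lower bounds, where all functions are bounded and compactly supported.

### 2.3. Tail dominance condition

The *cells of level $j$* are the intervals $C_{j,k}=2^{-j}[k-1/2,k+1/2)$, with masses $F_{j,k}=\int_{C_{j,k}}f$. For $\theta\in[0,1)$, we write $f\in\mathcal{WT}_\theta(M)$ if

$$|\{k:F_{j,k}\ge t\}|\le M2^{j(1-\theta)}t^{-\theta}\qquad\text{for all }j\ge0,\ t>0. \tag{2.2}$$

We write $f\in\mathcal T_\theta(M)$ if $\sum_kF_{j,k}^\theta\le M2^{j(1-\theta)}$ for all $j\ge0$. This implies (2.2).

### 2.4. Minimax risk

In this section,

$$p\in(0,\infty],\qquad \alpha\in\big((1/p-1/2)_+,\tau\big),\qquad \theta\in[0,p/2]\cap[0,1). \tag{2.3}$$

Let $\mathscr S^\alpha_{p,\theta}(R,M)$ be the set of densities $f\in\mathcal{WT}_\theta(M)$ with $\sqrt f\in\mathcal{WB}^\alpha_{p,\infty}(R)$. Put $d=2\alpha+1-2\theta/p>0$ and

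$$\varepsilon_n=R^{2(1-\theta)/d}M^{(1+2\alpha-2/p)/d}\,n^{-2\alpha(1-\theta)/d}+Mn^{-(1-\theta)} .$$

**Theorem 2.1.** *Assume (2.3). For all $R>0$, $M\ge1$ and $n\ge2$,*

$$\mathcal R\big(\mathscr S^\alpha_{p,\theta}(R,M)\big)\le c_1\varepsilon_n .$$

*The bound is attained by an estimator that does not depend on $p,\alpha,\theta,R,M$.*

This contains Theorem 2.2 of [Sar24], which has an additional term $(\log n)/n$ and requires the strong Besov class when $p=2$. The next statement is Theorem 2.3 of [Sar24].

**Theorem 2.2.** *Assume (2.3). There are $R_0,M_0$, depending only on $p,\alpha,\theta$ and the basis, with the following property. For $R\ge R_0$, $M\ge M_0$ and $n$ large enough, there is a set $\mathscr S'$ of densities with $\mathcal R(\mathscr S')\ge c_2\varepsilon_n$, whose elements satisfy*

$$\sqrt f\in\mathcal B^\alpha_{p,\infty}(R),\qquad f\in\mathcal T_\theta(M),\qquad \sup_x|x|f^\theta(x)\le M,\qquad \|f\|_\infty\le1 .$$

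*If $\theta<p/2$, or if $\theta=p/2$ and $M\le R^p$, they also satisfy $\sqrt f\in\mathfrak B^\alpha_{p,\infty}(R)$.*

As observed in [Sar24], a Besov ball with $p<2$ needs no tail condition.

**Corollary 2.3.** *Let $p\in(0,2)$ and $\alpha\in(1/p-1/2,\tau)$. For $R$ large enough and then $n$ large enough, the minimax risk over the densities with $\sqrt f\in\mathfrak B^\alpha_{p,\infty}(R)$ is of order $R^pn^{-(1-p/2)}$.*

All our upper bounds come from the following inequality, which makes no assumption on $f$.

**Proposition 2.4.** *Consider the basis started at any level, and weights $w_\lambda\in[1,\infty]$. There is a density estimator $\hat f$ such that, for every density $f$,*

$$n\,\mathbb E\,h^2(f,\hat f)\le c\Big[1+\sum_\lambda\Big(\min\{n\langle s,e_\lambda\rangle^2,w_\lambda\}+e^{-w_\lambda}\Big)\Big], \tag{2.4}$$

*where $c$ depends only on $\kappa$.*

## 3. Adding a shape constraint

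Let $\mathscr U$ be the set of densities that are non-decreasing to the left of some unknown point $m$ and non-increasing to its right. Define

$$\Theta=(2\alpha+1)(1-\theta)+6\theta\sigma,\qquad \beta_1=\frac{2(1-\theta)}\Theta,\qquad \beta_2=\frac{2\sigma}\Theta,\qquad \gamma=\frac{2\alpha(1-\theta)+4\theta\sigma}\Theta .$$

These are the exponents of [Sar24, (3.3)].

**Theorem 3.1.** *Assume (2.3), $\alpha>1$ and $\theta>0$. For all $R>0$ and $M\ge1$, there is $n_0=n_0(p,\alpha,\theta,R,M)$ such that, for $n\ge n_0$,*

$$\mathcal R\big(\mathscr U\cap\mathscr S^\alpha_{p,\theta}(R,M)\big)\le c\,R^{\beta_1}M^{\beta_2}n^{-\gamma}.$$

Since $h^2\le1$, this gives Theorem 3.2 of [Sar24] with remainder $\upsilon_n=\mathbb 1_{n<n_0}$. The proof in [Sar24] also provides an explicit remainder and an adaptive estimator for this class, which we do not reproduce. The matching lower bound is Theorem 3.3 of [Sar24].

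**Theorem 3.2.** *Assume (2.3) and $\alpha>1$. There are $R_0,M_0$, depending only on $p,\alpha,\theta$ and the basis, with the following property. Let $R\ge R_0$ and $M\ge M_0$, with $M\le R^p$ if $\theta=p/2$. For $n$ large enough, there is $\mathscr U'\subset\mathscr U$ with $\mathcal R(\mathscr U')\ge cR^{\beta_1}M^{\beta_2}n^{-\gamma}$, whose elements satisfy*

$$\sqrt f\in\mathfrak B^\alpha_{p,\infty}(R),\qquad f\in\mathcal T_\theta(M),\qquad \int f^\theta\le M .$$

*When $\theta=0$, they are supported in $[-M,M]$.*

## 4. Proofs

### 4.1. Proof of Proposition 2.4

We need a rule for selecting among countably many functions.

**Lemma 1.** *Let $T$ be a countable family in $\mathbb L^2$, with penalties $\Delta_t\in[0,\infty)$. There is a density estimator $\hat f$ such that, for every density $f$ and every $t\in T$,*

$$n\,\mathbb E\,h^2(f,\hat f)\le c\Big[1+n\|s-t\|^2+\Delta_t+\log\sum_{u\in T}e^{-\Delta_u-n\|t-u\|^2/36}\Big],$$

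*where $c$ is universal.*

Apply the lemma to the set $T$ of finite sums $t=n^{-1/2}\sum_\lambda z_\lambda\bar e_\lambda$ with $z_\lambda\in\mathbb Z$ and $\Delta_t:=\sum_{\lambda:z_\lambda\ne0}w_\lambda<\infty$. If $u\in T$ has coordinates $z'_\lambda$, then (2.1) gives $n\|t-u\|^2\ge\kappa^{-1}\sum_\lambda(z_\lambda-z'_\lambda)^2$. Summing over each coordinate separately, with $c_0=\sum_{z\in\mathbb Z}e^{-z^2/(36\kappa)}$, we get

$$\log\sum_{u\in T}e^{-\Delta_u-n\|t-u\|^2/36}\le\sum_\lambda\log\big(1+c_0e^{-w_\lambda}\big)\le c_0\sum_\lambda e^{-w_\lambda}.$$

Let $x_\lambda=\sqrt n\langle s,e_\lambda\rangle$. Choose $z_\lambda=\lfloor x_\lambda\rfloor$ for the finitely many $\lambda$ with $x_\lambda^2>w_\lambda$, and $z_\lambda=0$ otherwise. By (2.1) and $w_\lambda\ge1$,

$$n\|s-t\|^2+\Delta_t\le(\kappa+1)\sum_\lambda\min\{x_\lambda^2,w_\lambda\}.\qquad\square$$

*Proof of Lemma 1.* For $a,b\ge0$, set $\rho(a,b)=(a+2b)/(2a+b)$, with $\rho(0,0)=1$. Then $\rho(a,b)\rho(b,a)=1$. For every real $x$,

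$$x^2\big(\rho(a,b)-1\big)\le(x-a)^2+a(b-a)/3 .$$

Indeed, this is trivial if $a=b=0$, and otherwise the right side minus the left side equals $\frac{3a}{2a+b}\big(x-\frac{2a+b}3\big)^2$.

Now let $a,b$ belong to the set $\mathbb S$ of square roots of densities. We take $x=s$, integrate, and use $\int a(b-a)=-\|a-b\|^2/2$:

$$\mathbb E\,\rho\big(a(X_1),b(X_1)\big)\le1+\|s-a\|^2-\|a-b\|^2/6. \tag{4.1}$$

The set $\mathbb S$ is closed, so each $t\in T$ has some $a_t\in\mathbb S$ with $\|t-a_t\|\le2\operatorname{dist}(t,\mathbb S)$. Hence $\|t-a_t\|\le2\|s-t\|$ and $\|s-a_t\|\le3\|s-t\|$. Put $\pi_t=\Delta_t+n\|t-a_t\|^2/6$ and

$$Z(t,u)=\sum_{i=1}^n\log\rho\big(a_t(X_i),a_u(X_i)\big)+\pi_t-\pi_u=-Z(u,t).$$

Since $\|t-u\|^2\le3(\|t-a_t\|^2+\|a_t-a_u\|^2+\|a_u-u\|^2)$, inequality (4.1) yields

$$\begin{aligned}
\log\mathbb E\,e^{Z(t,u)}&\le n\|s-a_t\|^2+\tfrac n3\|t-a_t\|^2-\tfrac n{18}\|t-u\|^2+\Delta_t-\Delta_u\\
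&\le11n\|s-t\|^2-\tfrac n{18}\|t-u\|^2+\Delta_t-\Delta_u .
\end{aligned}$$

Define $\Gamma(t)=\sup_{u\in T}\{Z(t,u)+n\|t-u\|^2/36\}\ge0$. Bounding $e^{\Gamma(t)}$ by the sum over $u$ and using Jensen's inequality,

$$\mathbb E\,\Gamma(t)\le11n\|s-t\|^2+\Delta_t+\log\sum_{u\in T}e^{-\Delta_u-n\|t-u\|^2/36}. \tag{4.2}$$

Enumerate $T$, let $\hat t$ be the first element with $\Gamma(\hat t)\le\inf\Gamma+1$, and set $\hat f=a_{\hat t}^2$. As $Z$ is antisymmetric,

$$n\|t-\hat t\|^2/18\le\Gamma(t)+\Gamma(\hat t)\le2\Gamma(t)+1 .$$

Finally, $2h^2(f,\hat f)\le9\|s-\hat t\|^2\le18\|s-t\|^2+18\|t-\hat t\|^2$, and (4.2) concludes the proof. $\square$

### 4.2. Proof of Theorem 2.1

We call the term of index $\lambda$ in (2.4) the *cost* of $\lambda$. An index of weight $1$ costs at most $2$. For any measurable set $U$, inequality (2.1) applied to $s\mathbb 1_{U^c}$ gives

$$\sum_{\lambda:\,I_\lambda\cap U=\emptyset}\langle s,e_\lambda\rangle^2\le\kappa\int_{U^c}f. \tag{4.3}$$

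Next, let $y_k\ge0$ satisfy $|\{k:y_k\ge t\}|\le Bt^{-\vartheta}$ for all $t>0$, where $0\le\vartheta<1$. Then

$$\sum_k\min\{y_k,w\}=\int_0^w|\{k:y_k\ge t\}|\,dt\le\frac{Bw^{1-\vartheta}}{1-\vartheta}. \tag{4.4}$$

Smoothness enters only through the following lemma, proved at the end of this subsection.

**Lemma 2.** *Let $p\in(0,\infty]$, $\alpha>(1/p-1/2)_+$ and $N>0$. For each $i\ge0$, let $x_i=(x_{i,k})_k$ have at most $C_0N2^i$ entries and satisfy $\|x_i\|_{p,\infty}\le C_0N^{1/p}2^{-i(\alpha+1/2-1/p)}$. Then*

$$\sum_{i,k}\Big(\min\{x_{i,k}^2,1+i\}+e^{-(1+i)}\Big)\le cN,$$

*where $c$ depends only on $p,\alpha,C_0$.*

Since $\varepsilon_n\ge1/n$, the case $n=2$ is trivial. Otherwise we split the data in three, which changes $\varepsilon_n$ by a bounded factor. We may thus assume that we have three independent samples of size $n$.

**The resolution.** Let $J\ge0$ be the smallest integer with $2^{Jd}\ge Q:=R^2M^{-2/p}n^{1-2\theta/p}$, and let $D=Mn^\theta2^{J(1-\theta)}\ge1$. We have $2^J\asymp\max\{1,Q^{1/d}\}$ and $nR^22^{-2J\sigma}=D^{2/p}Q2^{-Jd}$. Therefore

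$$D/n\asymp\varepsilon_n,\qquad \sqrt nR2^{-J\sigma}\le D^{1/p}, \tag{4.5}$$

and the two sides of the last inequality are of the same order when $J\ge1$.

**The occupied cells.** Let $U$ be the union of the cells of level $J$ that contain a point of the first sample, and let $K$ be their number. Then

$$\mathbb EK=\sum_k\big(1-(1-F_{J,k})^n\big),\qquad \mathbb E\Big[n\int_{U^c}f\Big]=\sum_knF_{J,k}(1-F_{J,k})^n .$$

Both sums are at most $\sum_k\min\{nF_{J,k},1\}$, which is at most $D/(1-\theta)$ by (2.2) and (4.4).

**The weights.** We condition on the first sample and apply Proposition 2.4 to the second, with the basis started at level $J$. An index of level $J+i$ gets weight $1+i$ if $I_\lambda$ meets $U$, and weight $\infty$ otherwise. Call the estimator $\hat f_J$. There are three kinds of indices.

- Those of infinite weight cost at most $\kappa n\int_{U^c}f$ in total, by (4.3).
- The $\phi_{J,k}$ of finite weight number $O(K)$, so they cost $O(K)$.
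- The $\psi_{J+i,k}$ of finite weight number $O(K2^i)$. By (4.5), their coefficients $x_{i,k}=\sqrt n\,\beta_{J+i,k}(s)$ satisfy $\|x_i\|_{p,\infty}\le D^{1/p}2^{-i\sigma}$. By Lemma 2 with $N=K+D$, they cost $O(K+D)$ in total.

Taking the expectation over the first sample,

$$n\,\mathbb E\,h^2(f,\hat f_J)\lesssim1+D+\mathbb EK+\mathbb E\Big[n\int_{U^c}f\Big]\lesssim D\asymp n\varepsilon_n .$$

**Adaptation.** The construction of $\hat f_J$ involves no parameter other than $J$. Conditionally on the first two samples, apply Lemma 1 to the third, with the family $(\hat f_j^{1/2})_{j\ge0}$ and penalties $\Delta_j=j$. The selected estimator satisfies

$$n\,\mathbb E\,h^2(f,\hat f)\lesssim1+J+n\,\mathbb E\,h^2(f,\hat f_J)\lesssim D,$$

because $1+J\lesssim2^{J(1-\theta)}\le D$. $\square$

*Proof of Lemma 2.* By the assumption on $\alpha$, there is $q\in(0,2)$ with $q\le p$ and $\sigma':=\alpha+1/2-1/q>0$. The definition of the weak norms gives

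$$\|x_i\|_{q,\infty}\le(C_0N2^i)^{1/q-1/p}\|x_i\|_{p,\infty}\le c'N^{1/q}2^{-i\sigma'} .$$

By (4.4) with $\vartheta=q/2$, the terms of level $i$ add up to at most $c''N\big[(1+i)2^{-iq\sigma'}+(2/e)^i\big]$. This is summable in $i$. $\square$

### 4.3. Proof of Theorem 2.2

We use two standard facts, proved after the theorem. The first is Assouad's lemma [Ass83].

**Lemma 3.** *Let $s_\delta$, $\delta\in\{0,1\}^K$, be square roots of densities with $\|s_\delta-s_{\delta'}\|^2=(\eta/n)\sum_i|\delta_i-\delta'_i|$, where $0<\eta\le n$. Then $\mathcal R(\{s_\delta^2\})\ge\eta4^{-\eta}K/(32n)$.*

**Lemma 4.** *Let $u$ be bounded by $a$ and supported in an interval of length $4L$, where $L\ge1$. Then, for $j\ge0$,*

$$\|\alpha_{0,\cdot}(u)\|_p\lesssim aL^{1/p},\qquad 2^{j\sigma}\|\beta_{j,\cdot}(u)\|_p\lesssim aL^{1/p}2^{j\alpha}.$$

*If also $u\in C^\tau$ and $\|u^{(\tau)}\|_\infty\le a\nu^\tau$, then $|u|_{\alpha,p}\lesssim aL^{1/p}\nu^\alpha$.*

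It suffices to treat all $R,M\ge1$ and to check the membership conditions with $(CR,CM)$ in place of $(R,M)$, for some $C\ge1$. We then apply the result to $(R/C,M/C^2)$. This changes the rate by a bounded factor. It also preserves the condition $M\le R^p$ when $\theta=p/2$, since then $p<2$.

Fix an even $C^\infty$ function $g$ that is non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$, zero outside $[-2,2]$, and affine with negative slope on $[4/3,5/3]$. With $J$ and $D$ as in Section 4.2, put

$$a=(2^J/n)^{1/2},\qquad L=2^{-J}D=Ma^{-2\theta}.$$

As $n\to\infty$, we have $D\to\infty$ and $a^2L=Ma^{2(1-\theta)}=D/n\to0$. Hence $a\to0$, and $L\ge1$ for large $n$.

Choose $2K\asymp2^JL=D$ disjoint intervals $I_{J,k}\subset[L,3L]$, and label their indices $k(i,0),k(i,1)$ for $1\le i\le K$. Define

$$s_\delta(x)=\zeta g(x+2)+ag(x/L-2)+v_\delta(x),\qquad v_\delta(x)=\frac a{\|\bar\phi\|_\infty}\sum_{i=1}^K\bar\phi\big(2^Jx-k(i,\delta_i)\big).$$

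The first term is supported in $[-4,0]$ and the other two in $[0,4L]$. The second equals $a$ on $[L,3L]$. The sum of the last two is therefore non-negative, and its squared norm is independent of $\delta$ and is $O(a^2L)$. As $\|g\|^2\ge2$, for large $n$ a single $\zeta\in(0,1)$ makes every $f_\delta=s_\delta^2$ a density.

Lemma 3 applies with $\eta=2\|\bar\phi\|^2/\|\bar\phi\|_\infty^2$ and gives $\mathcal R(\{f_\delta\})\gtrsim D/n\asymp\varepsilon_n$. It remains to check membership.

**Tails.** We have $f_\delta\le\mathbb 1_{[-4,0)}+4a^2\mathbb 1_{[0,4L]}$ and $a^{2\theta}L=M$. Thus $\|f_\delta\|_\infty\le1$ for large $n$, and

$$\sup_x|x|f_\delta^\theta(x)\lesssim M,\qquad \int f_\delta^\theta\lesssim M,\qquad \sum_kF_{j,k}^\theta\lesssim M2^{j(1-\theta)}\quad(j\ge0). \tag{4.6}$$

**Smoothness.** By Lemma 4, the first two terms of $s_\delta$ have seminorms $O(1)$ and $O(aL^{1/p-\alpha})$. Moreover $aL^{1/p-\alpha}\le aL^{1/2}\to0$.

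By biorthogonality, $\beta_{j,k}(v_\delta)=0$ for $j\ge J$. So $|v_\delta|_{\alpha,p}=0$ if $J=0$. If $J\ge1$, Lemma 4 and the remark after (4.5) give

$$|v_\delta|_{\alpha,p}\lesssim aL^{1/p}2^{J\alpha}=n^{-1/2}D^{1/p}2^{J\sigma}\lesssim R .$$

Hence $|s_\delta|_{\alpha,p}\lesssim R$. Finally,

$$\|\alpha_{0,\cdot}(s_\delta)\|_p\lesssim1+aL^{1/p}=1+M^{1/p}a^{1-2\theta/p}. \tag{4.7}$$

This is $O(R)$ when $\theta<p/2$ and $n$ is large, and also when $\theta=p/2$ and $M\le R^p$. $\square$

*Proof of Lemma 3.* Given $\hat f$, let $s_{\hat\delta}$ be a point of the family nearest to $\hat f^{1/2}$. Then

$$h^2(s_\delta^2,\hat f)\ge\frac18\|s_{\hat\delta}-s_\delta\|^2=\frac\eta{8n}\sum_i\mathbb 1_{\hat\delta_i\ne\delta_i}.$$

Suppose that $\delta$ and $\delta'$ differ only at $i$, and let $P,P'$ be the joint densities of the sample. By the Cauchy–Schwarz inequality, the two probabilities of misidentifying coordinate $i$ add up to at least

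$$\int\min\{P,P'\}\ge\frac12\Big(\int\sqrt{PP'}\Big)^2=\frac12\Big(1-\frac\eta{2n}\Big)^{2n}\ge\frac{4^{-\eta}}2 .$$

Average over $\delta$ and sum over $i$. $\square$

*Proof of Lemma 4.* At level $j\ge0$, only $O(2^jL)$ coefficients are non-zero, and each is $O(a2^{-j/2})$. Under the last assumption, Taylor's formula and the vanishing moments of $\psi$ improve this to

$$|\beta_{j,k}(u)|\lesssim a2^{-j/2}\min\{1,(\nu2^{-j})^\tau\}\le a2^{-j/2}(\nu2^{-j})^\alpha.\qquad\square$$

### 4.4. Proof of Corollary 2.3

Let $\theta=p/2$ and $s\in\mathfrak B^\alpha_{p,\infty}(R)$, and use the basis started at level $0$. On $C_{0,k}$, only the indices with $I_\lambda\cap C_{0,k}\ne\emptyset$ contribute to the expansion of $s$. By (2.1), $F_{0,k}$ is at most $\kappa$ times the sum of their squared coefficients. Since $\theta<1$ and each $I_\lambda$ meets $O(1)$ cells of level $0$,

$$\sum_kF_{0,k}^\theta\lesssim\sum_\lambda|\langle s,e_\lambda\rangle|^p\lesssim R^p .$$

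The cells of level $j\ge0$ cut each cell of level $0$ into at most $2^j+1$ pieces. Subadditivity and concavity of $x^\theta$ then give $\sum_kF_{j,k}^\theta\le(2^j+1)^{1-\theta}\sum_kF_{0,k}^\theta$. So $f\in\mathcal T_\theta(cR^p)$.

Apply Theorem 2.1 with $M=cR^p$ and Theorem 2.2 with $M=R^p$. In both cases $\varepsilon_n\asymp R^pn^{-(1-p/2)}$. $\square$

### 4.5. Proof of Theorem 3.1

We may assume that we have two samples of size $n$. Set $r=R^{\beta_1}M^{\beta_2}n^{1-\gamma}$, so that $r^\Theta=(nR^2)^{1-\theta}(Mn^\theta)^{2\sigma}$. We must bound the risk by $cr/n$. Define $L$ by the first identity below; the second then follows:

$$L^{1-\theta}=M(n/r^3)^\theta,\qquad r^{2\alpha+1}=nR^2L^{2\sigma}. \tag{4.8}$$

Since $\alpha>1$, we have $2/3<\gamma<1$. Hence $r\to\infty$, $r^3/n\to0$ and, as $\theta>0$, $L\to\infty$. The ratio $r/L$ is proportional to $n^{(1+2\theta-2\theta/p)/\Theta}$ and also tends to infinity. We take $n$ so large that $r\ge L\ge16$.

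**Locating the mode.** If $|x-m|\ge4$, at least $|x-m|/2$ cells of level $0$ lie between $m$ and $x$, each of mass at least $f(x)$. By (2.2), $f(x)\le(2M/|x-m|)^{1/\theta}$. With $\mu(y)=M^{1/\theta}y^{1-1/\theta}$, we obtain for $y\ge4$

$$\sup_{|x-m|\ge y}f(x)\lesssim\frac{\mu(y)}y,\qquad \int_{|x-m|\ge y}f\lesssim\mu(y). \tag{4.9}$$

As $\mu(L)=r^3/n\to0$, we have $\mathbb P(|X_1-m|>L/4)\le1/4$ for $n\ge n_0$. Let $\xi$ be the integer part of a median of the first sample. By Chebyshev's inequality, $|\xi-m|\le L/2$ outside an event of probability at most $3/n$. That event adds at most $3/n$ to the risk, so we fix $\xi$ with $|\xi-m|\le L/2$.

**The weights.** For $\ell\ge0$, put

$$L_\ell=2^\ell L,\qquad B_\ell=[\xi-L_\ell,\xi+L_\ell],\qquad r_\ell=(n\mu(L_\ell))^{1/3},\qquad J_\ell=\lceil\log_2(r_\ell/L_\ell)\rceil .$$

The sequence $r_\ell$ decreases geometrically from $r_0=r$. Let $\ell_*$ be the first index with $r_{\ell_*}\le1$. Then $1\le\ell_*\lesssim\log r$, and $r_\ell\gtrsim1$ for $\ell\le\ell_*$. Also $J_0\ge0$ and $J_0-J_{\ell_*}\lesssim\ell_*$.

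Apply Proposition 2.4 to the second sample, with the basis started at level $J_{\ell_*}$. The *rank* of $\lambda$ is the smallest $\ell\le\ell_*$ such that $I_\lambda$ meets $B_\ell$. An index of level $j$ and rank $\ell$ gets weight $1+(j-J_\ell)_+$. Indices without a rank get weight $\infty$. By (4.3) and (4.9), the latter cost $O(n\mu(L_{\ell_*}))=O(1)$.

At level $j$, there are $O(1+2^jL_\ell)$ indices of rank $\ell$. Those with $j\le J_\ell$ therefore cost $O(r_\ell+\ell_*)$ in total. The wavelets of rank $\ell$ and level $j=J_\ell+i$ number $O(r_\ell2^i)$. Let $x_i$ be the vector of their coefficients $\sqrt n\,\beta_{j,k}(s)$.

- Let $\ell=0$. By (4.8), $\|x_i\|_{p,\infty}\le\sqrt nR(L/r)^\sigma2^{-i\sigma}=r^{1/p}2^{-i\sigma}$. Lemma 2 bounds the total cost by $O(r)$.

- Let $\ell\ge1$. The intervals $I_{j,k}$ miss $B_{\ell-1}$, so each lies in one of the two half-lines forming $\{|x-m|\ge L_\ell/4\}$, on which $s$ is monotone. Since $\int\psi=0$, $|\beta_{j,k}(s)|$ is at most $c2^{-j/2}$ times the oscillation of $s$ on $I_{j,k}$. The intervals have bounded overlap, so by (4.9) these oscillations add up to $O\big((\mu(L_\ell)/L_\ell)^{1/2}\big)$. Thus
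$$\|x_i\|_1\lesssim\big(n\mu(L_\ell)2^{-j}/L_\ell\big)^{1/2}\le r_\ell2^{-i/2}.$$
Lemma 2 with $p=\alpha=1$ and $N=r_\ell$ bounds the total cost by $O(r_\ell)$.

Altogether, $n\,\mathbb E\,h^2(f,\hat f)\lesssim\sum_{\ell\le\ell_*}(r_\ell+\ell_*)\lesssim r+\log^2r\lesssim r$. $\square$

### 4.6. Proof of Theorem 3.2

As in Section 4.3, we take $R,M\ge1$, work up to constants, and use the same $g$. Define $r$ and $L$ as in (4.8), which also makes sense for $\theta=0$. Let $a^2=r^3/(nL)$. Then $a^{2\theta}L=M$ and $a^2L\to0$, so again $a\to0$ and $L\ge1$ for large $n$. Put

$$s_\delta(x)=\zeta g(2x)+ag(x/L)+v_\delta(x),\qquad v_\delta(x)=\frac{\epsilon a}r\sum_{i=1}^K(-1)^{\delta_i}g''(rx/L-k_i).$$

Here the $k_i$ are chosen so that the $K\asymp r$ terms have disjoint supports inside $[4L/3,5L/3]$.

On that interval, the first term vanishes and the second is affine with slope $-ca/L$, whereas $|v_\delta'|\le\epsilon a\|g'''\|_\infty/L$. For a small constant $\epsilon$ and any $\zeta\ge0$, the function $s_\delta$ is therefore unimodal and non-negative. Since $g''$ is orthogonal to affine functions, $\|s_\delta\|$ does not depend on $\delta$. It tends to $0$ when $\zeta=0$ and is at least $1$ when $\zeta=1$. So a single $\zeta\in(0,1]$ makes every $f_\delta=s_\delta^2$ a density.

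As $a^2L/r^3=1/n$, Lemma 3 applies with $\eta=4\epsilon^2\|g''\|^2$ and gives $\mathcal R(\{f_\delta\})\gtrsim r/n$.

We have $f_\delta\lesssim\mathbb 1_{[-1,1]}+a^2\mathbb 1_{[-2L,2L]}$, with $L=M$ when $\theta=0$. Hence (4.6) and (4.7) hold as before, and so does the claim on the support. The first two terms of $s_\delta$ again have seminorm $O(1)$. For the third, Lemma 4 and (4.8) give

$$|v_\delta|_{\alpha,p}^2\lesssim(a/r)^2L^{2/p}(r/L)^{2\alpha}=\frac{r^{2\alpha+1}}{nL^{2\sigma}}=R^2.\qquad\square$$
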